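# Blocked Gibbs Sampling for Dirichlet Process Mixtures of Product Multinomials: Logarithmic Burn-In for the Cell Probabilities of Almost Every Table

Claude

*Autonomous unpublished manuscript*

## Abstract

Dirichlet process mixtures of product multinomials allow arbitrary dependence among categorical variables. In practice they are fitted by Gibbs sampling, and latent class likelihoods are multimodal and unidentified. This article determines how many sweeps the untruncated blocked Gibbs sampler needs as the sample size $n$ grows, with the table dimensions and hyperparameters fixed. For every true table outside a proper algebraic subset of the simplex, and from any initial allocation into at most $n^{1/4}$ classes, the sampled cell probabilities are close to their posterior in total variation after $O(\log n)$ sweeps. This order is optimal. For all data with cell frequencies bounded away from zero, a run started with $k_0$ classes is with high probability within $1/t+(k_0/n)^{1/2}$ of the empirical table after $t$ sweeps, up to logarithmic factors. Near independence, the term $1/t$ is necessary for $t$ up to order $n^{1/2}/\log n$.

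**Keywords:** Bernstein–von Mises theorem; Branching process; Contingency table; EM algorithm; Latent class; Mixing time

## 1. INTRODUCTION

We ask how long a Gibbs sampler must run before it gives correct nonparametric Bayes inferences on a contingency table. Dunson and Xing (2009) modeled categorical responses by a Dirichlet process (DP) mixture of product multinomials, motivated by dependence among the nucleotides of a binding motif. The model is now also used for multiple imputation (Si and Reiter 2013). Their case for it had two parts: the prior excludes no dependence structure, and posterior computation is easy. The second part rested on trace plots.

There are reasons to doubt it. The EM algorithm for latent class models has many fixed points (Kubjas, Robeva, and Sturmfels 2015), and a Gibbs sampler behaves like EM in large samples. For finite Gaussian mixtures, Tosh and Dasgupta (2014) proved exponential lower bounds on mixing times. Polynomial upper bounds are available for a special case of latent Dirichlet allocation (Jonasson 2017) and for a purpose-built sampler in a symmetric two-component model (Mou et al. 2019). Ascolani, Manildo, and Zanella (2026) showed that, even with no likelihood, class sizes evolve on a time scale of $n$ sweeps. The fast rates of Ascolani and Zanella (2024) concern identified, finite-dimensional parameters and suitably warm starts. Franzolini and Gaffi (2026) bound the cost of one iteration of DP slice samplers, but not the number of iterations.

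Inferences on dependence involve only the cell probabilities, and a function of a Markov chain can converge long before the chain does (Rabinovich et al. 2020). We show that here the gap is exponential. For almost every table of a fixed size, and from any start with at most $n^{1/4}$ classes, the cell probabilities drawn by the blocked Gibbs sampler reach their posterior distribution in order $\log n$ sweeps. The start need not be near a mode, and no split, merge or tempering moves are used. The exceptional tables include those of low rank. For these, and for all other tables bounded away from zero, we find the worst-case decay of the error up to logarithmic factors.

The mechanism is that the DP offers new classes at every sweep. If the current fit underpredicts a cell, a new class concentrated near that cell grows like a supercritical branching process, at a rate given by the gradient function of Lindsay (1983). Related ideas give global convergence for optimization over measures, using a diffuse initial measure (Chizat and Bach 2018; Yan, Wang, and Rigollet 2024) or designed birth steps (De Castro, Gadat, and Marteau 2026). In a Gibbs sampler, the births, the step size and the noise are all dictated by the model.

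Section 2 gives the model and the algorithm. Section 3 states the convergence results, and Section 4 discusses their scope. Proofs are in the appendices.

## 2. PRODUCT MULTINOMIAL MIXTURES

### 2.1 Model and Sampling Algorithm

Let $\mathcal X=\prod_{j=1}^p\{1,\dots,d_j\}$, with $p\ge2$ and $d_j\ge2$, and let $N=|\mathcal X|$. A *table* is a probability vector on $\mathcal X$. The data $x_1,\dots,x_n$ have cell counts $n_x$ and empirical table $\hat\pi_x=n_x/n$. We write $\|\cdot\|$ for the $L_1$ norm. Products and ratios of vectors are entrywise.

Let $\mathcal S$ be the set of arrays $\psi=(\psi_{jl})$ whose $j$th row is a probability vector of length $d_j$, and put $\Psi(\psi)_x=\prod_j\psi_{jx_j}$. The model is

$$x_i\mid\pi\overset{\text{iid}}{\sim}\pi,\qquad \pi=\int\Psi\,dG,\qquad G\sim \mathrm{DP}(\alpha P_0),$$

where the rows of $\psi$ are independent Dirichlet$(a_{j1},\dots,a_{jd_j})$ under $P_0$. The hyperparameters $\alpha$ and $a_{jl}$ are fixed positive numbers.

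Sweep $t=0,1,\dots$ begins with a partition $z_t$ of the subjects into $k_t$ classes. Class $h$ has $\bar m_h$ members, of whom $m_{hjl}$ have $x_{ij}=l$. The sweep has two steps.

1. For each class, independently draw $\gamma_h\sim\text{gamma}(\bar m_h,1)$ and the rows of $\psi_h$ from Dirichlet$(a_{jl}+m_{hjl},\ l\le d_j)$. These are the *occupied* atoms. Add *fresh* atoms $(\gamma_h,\psi_h)$ from a Poisson process with intensity $\alpha\gamma^{-1}e^{-\gamma}d\gamma\,P_0(d\psi)$. Set $\nu_h=\gamma_h/\sum_{h'}\gamma_{h'}$ and record $\pi_t=\sum_h\nu_h\Psi(\psi_h)$.
2. Independently assign each subject $i$ to atom $h$ with probability proportional to $\nu_h\Psi(\psi_h)_{x_i}$. The nonempty groups form $z_{t+1}$.

Step 1 draws $G$ given the partition (Ferguson 1973), so the posterior is invariant. This is the blocked Gibbs sampler (Ishwaran and James 2001) in unlabeled form and without truncation. Dunson and Xing (2009) handled the infinite sum with the slice variables of Walker (2007). These are not needed here: Step 2 is performed exactly by proposing $h$ with probability $\nu_h$ and accepting with probability $\Psi(\psi_h)_{x_i}$, generating fresh atoms by stick-breaking on demand.

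### 2.2 Regular Tables

For $v\in\mathbb R^{\mathcal X}$ define

$$V(\psi)=v\cdot\Psi(\psi),\qquad V_{jl}(\psi)=\sum_{x:x_j=l}v_x\prod_{j'\ne j}\psi_{j'x_{j'}},\qquad b_v(\psi)_{jl}=\psi_{jl}V_{jl}(\psi).$$

Note that $\sum_l\psi_{jl}V_{jl}=V$ for each $j$. Let $\mathcal C$ be the set of pairs $(\pi,v)\in\mathbb R^{\mathcal X}\times\mathbb R^{\mathcal X}$ such that $\pi$ lies in the convex cone generated by $\{\Psi(\psi):b_v(\psi)=0\}$.

When a mixture with table $\pi$ is fitted to $\pi^0$, an EM step replaces $\nu_h\psi_h$ by $\nu_h\{\psi_h+b_v(\psi_h)\}$, where $v=\pi^0/\pi-1$. We therefore call a positive table $\pi$ a *fixed table* for $\pi^0$ if $(\pi,\pi^0/\pi-1)\in\mathcal C$. A positive table $\pi^0$ is *regular* if

- **i.** $(\pi^0,v)\in\mathcal C$ only for $v=0$;
- **ii.** $\pi^0$ has finitely many fixed tables.

Condition (i) says that every latent class representation of $\pi^0$ can be perturbed to move the table in any direction. Neither condition excludes local maxima or requires identified classes.

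**Proposition 1.** *The tables that are not regular lie in a proper algebraic subset of the simplex, and so have Lebesgue measure zero.*

A mixture of $k$ product multinomials with $k\{1+\sum_j(d_j-1)\}<N$ fails (i), as one sees by counting linear conditions on $v$. Low-rank tables thus need a separate result, which we give first.

## 3. POSTERIOR COMPUTATION

All probabilities below refer to the sampler, with the data held fixed.

### 3.1 Accuracy for Every Positive Table

**Theorem 1.** *Let $\delta>0$. There is a constant $C$, depending only on $\delta$, the table dimensions and the hyperparameters, with the following property. For all data with $\min_x\hat\pi_x\ge\delta$, every initial partition and every $t\ge1$, with probability at least $1-Cn^{-5}$,*

$$\|\pi_t-\hat\pi\|\le C\left\{\frac{\log^3n}{t}+\log^6n\,\sqrt{\frac{k_0}{n}}\right\}.$$

Thus, for samples from any positive $\pi^0$ and a bounded number of initial classes, $n^{1/2}$ sweeps give the parametric estimation rate up to logarithmic factors.

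The proof has two main steps. When the error is $s$, a new class can grow at rate proportional to $s$, so the residuals cannot remain nearly constant for more than order $s^{-1}\log n$ sweeps. On the other hand, the residuals cannot change appreciably in that time unless the likelihood improves.

### 3.2 Convergence in Total Variation

Our main result concerns the distribution of the draws.

**Theorem 2.** *Let $\pi^0$ be regular and $\varepsilon>0$. There are constants $C,n_0$ and a neighborhood $\mathcal N$ of $\pi^0$, depending on $\pi^0$, $\varepsilon$ and the hyperparameters, such that*

$$\sup_A\big|\Pr(\pi_t\in A)-\Pr(\pi\in A\mid x_1,\dots,x_n)\big|\le\varepsilon$$

*whenever $n\ge n_0$, $\hat\pi\in\mathcal N$, $k_0\le n^{1/4}$ and $t\ge C\log n$. Both distributions are within $\varepsilon$, in total variation, of the normal distribution with mean $\hat\pi$ and covariance $\{\mathrm{diag}(\pi^0)-\pi^0\pi^{0\top}\}/n$.*

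For independent samples from $\pi^0$, the condition $\hat\pi\in\mathcal N$ holds eventually, almost surely. The permitted starts include a single class, a random allocation to a fixed number of classes, and the allocation given by any local mode of a finite latent class model of fixed order.

### 3.3 Lower Bounds

**Theorem 3.** *Suppose $\min_x\hat\pi_x\ge\delta$ and $\vartheta=\min_\psi\|\hat\pi-\Psi(\psi)\|\ge n^{-1/2}\log n$. Start from a single class. There are constants $c,C>0$, depending on the same quantities as in Theorem 1, such that for every $t\le c\,\vartheta^{-1}\log(n\vartheta^2)$,*

$$\Pr(\|\pi_t-\hat\pi\|\ge\vartheta/2)\ge1-C/\log n.$$

*The total variation distance between the law of $\pi_t$ and the posterior is also at least $1-C/\log n$.*

A regular table is not a product, so the order $\log n$ in Theorem 2 is optimal for every regular table. If $\delta<1/N$, perturbing the uniform table so that $\vartheta$ is of order $1/t$ shows that the term $1/t$ in Theorem 1 is necessary for $t$ up to order $n^{1/2}/\log n$. The slowest data sets are therefore those with weak but detectable dependence.

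### 3.4 Testing and Inferences

Theorem 2 applies simultaneously to all functions of $\pi$. These include the model-based Cramér's $V$ of Dunson and Xing (2009), the indicators of their pairwise hypotheses, and all conditional distributions. Their global test of independence instead uses the largest weight $\nu^*=\max_h\nu_h$, which behaves very differently.

**Proposition 2.** *Suppose $\min_x\hat\pi_x\ge\delta$ and $t\le n^{1/2}/\log n$. There are two initial partitions with at most $2N$ classes such that, at sweep $t$, $\nu^*=\max_x\hat\pi_x+o_P(1)$ from the first and $\nu^*=\frac12\max_x\hat\pi_x+o_P(1)$ from the second.*

Hence Theorem 2 cannot be deduced from mixing of the whole chain. A run can be long enough for every inference on the table while its class weights still reflect the initial allocation.

## 4. DISCUSSION

The unoccupied components of a DP mixture are usually justified as a way to avoid choosing the number of classes. They also have a computational role, since they carry the sampler out of every suboptimal fixed point. The proof uses the fact behind the full support of the prior, namely that a product multinomial can concentrate on any cell.

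The results have three limitations. First, the table is fixed as $n$ grows, all cells must be well populated, and some constants come from compactness. We make no claim about sparse tables such as the $4^{20}$ motif table. Second, $\alpha$ is fixed, and the slice and Pólya urn samplers are different chains that we have not analyzed. Third, at irregular tables we prove accuracy but not convergence in distribution. The logarithmic powers in Theorem 1 have not been optimized.

## APPENDIX A: PROOF OF PROPOSITION 1

We use a conormal argument familiar from likelihood geometry (Huh and Sturmfels 2014), together with standard properties of semialgebraic sets (Bochnak, Coste, and Roy 1998).

Record an atom as the array $\mu=\gamma\psi$, and set $\Psi(\mu)=\gamma\Psi(\psi)$ and $b_v(\mu)=\gamma b_v(\psi)$. For an array $y$ whose rows have a common sum, write $\bar y$ for that sum. Differentiation gives

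$$v\cdot D\Psi(\mu)y=\bar yV+\sum_{j,l}y_{jl}(V_{jl}-V),\tag{A.1}$$

with $V$ and $V_{jl}$ evaluated at $\psi$.

By Carathéodory's theorem, $(\pi,v)\in\mathcal C$ exactly when $\pi=\sum_{h=1}^N\Psi(\mu_h)$ with every $b_v(\mu_h)=0$. So $\mathcal C$ is semialgebraic, and the $\mu_h$ can be chosen as semialgebraic functions on it. Partition $\mathcal C$ into finitely many smooth manifolds on which these functions are smooth and have constant zero patterns. If $\mu_h\ne0$, then $V=0$, and $V_{jl}=0$ on the support of $\mu_h$. By (A.1), the form $\sum_xv_x\,d\pi_x$ vanishes on each manifold.

The projection to $\pi$ is therefore not a submersion where $v\ne0$. By Sard's theorem, (i) fails only on a semialgebraic set of dimension less than $N$.

Taking the exterior derivative, the symplectic form $\sum_xdv_x\wedge d\pi_x$ also vanishes on each manifold, so $\dim\mathcal C\le N$. The map $(\pi,v)\mapsto\pi(1+v)$ from $\mathcal C$ to $\mathbb R^{\mathcal X}$ then has finite fibers outside a semialgebraic set of dimension less than $N$. This gives (ii).

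Both exceptional sets are cones, so they meet the simplex in dimension less than $N-1$. Adding the boundary of the simplex and taking the Zariski closure completes the proof. ∎

## APPENDIX B: ESTIMATES FOR THE SAMPLER

From now on, $\min_x\hat\pi_x\ge\delta$ and $n$ is large. Positive constants $c,C$ may change from line to line and depend on the quantities listed in Theorem 1. The abbreviation w.o.p. means with conditional probability $1-O(n^{-10})$. Let $\mathcal F_t$ be the history through Step 1 of sweep $t$.

For two atoms, $\max(\gamma,\gamma_1)\|\psi_1-\psi\|\le2\|\mu_1-\mu\|$. Hence the degree-one homogeneous extension of any smooth function on $\mathcal S$ is Lipschitz. Taylor's theorem on $\mathcal S$ also gives

$$\|\Psi(\mu_1)-D\Psi(\mu)\mu_1\|\le C\gamma_1\|\psi_1-\psi\|^2\le C\|\mu_1-\mu\|^2/\gamma.\tag{B.1}$$

For nonnegative vectors let $K(f,g)=\sum\{f\log(f/g)-f+g\}$, and put $L(\lambda)=K(n\hat\pi,\lambda)$. At sweep $t$ define

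$$\lambda_t=\sum_h\Psi(\mu_h),\quad L_t=L(\lambda_t),\quad v_t=n\hat\pi/\lambda_t-1=-\nabla L(\lambda_t),\quad s_t=\max_x|v_{t,x}|.$$

The EM update is $\mu_h^+=\mu_h+b_{v_t}(\mu_h)$, with $\lambda_t^+=\sum_h\Psi(\mu_h^+)$ and $L_t^+=L(\lambda_t^+)$. We have

$$L_t=nK(\hat\pi,\pi_t)+K\Big(n,\sum_h\gamma_h\Big),\qquad \sum_h\gamma_h\sim\text{gamma}(n+\alpha,1).\tag{B.2}$$

The bound $L(\lambda)\le Cn$ confines $\lambda$ to a box $cn\le\lambda_x\le Cn$. On any such box the Hessian of $L$ has eigenvalues of order $1/n$. Consequently $L_t\asymp ns_t^2$ there, and $L^{1/2}$ is $Cn^{-1/2}$-Lipschitz.

Fix $\kappa$ with $\log^5n\le\kappa\le n/\log^7n$. Call sweep $t$ *good* if

- $k_t\le\kappa$;
- the fresh atoms have total weight at most $\log^2n$;
- $|\sum_h\gamma_h-n|\le n^{1/2}\log n$ and $\min_x\lambda_{t,x}\ge n\delta^p/2$.

At a good sweep, $c\le1+v_t\le C$, and both $\lambda_t$ and $\lambda_t^+$ lie in a box as above. The *successor* $\mu'$ of an atom is the atom drawn in the next sweep for the class that it collects, with $\mu'=0$ if it collects no one.

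**Lemma 1.**

*(a) Given $z_t$ with $k_t\le\kappa$, sweep $t$ is good w.o.p.*

*(b) Given $\mathcal F_t$, for any atom, $\xi=\mu'-\mu^+$ satisfies $|E\xi_{jl}|\le C$ and $E\xi_{jl}^2\le C(\mu^+_{jl}+1)$.*

*(c) If sweep $t$ is good, then w.o.p. at most $C\log^2n$ subjects choose fresh atoms, every occupied atom has $\|\xi\|\le C\{(\gamma\log n)^{1/2}+\log n\}$, and*

$$\|\lambda_{t+1}-\lambda_t^+\|\le C(n\kappa\log n)^{1/2},\qquad L_{t+1}^{1/2}\le(L_t^+)^{1/2}+C(\kappa\log n)^{1/2}.\tag{B.3}$$

*Proof.* The count $m_{jl}$ collected by an atom is a sum of independent Bernoulli variables with mean $\mu^+_{jl}$. Given $m\ne0$, the successor has mean

$$\bar m\,\frac{m_{jl}+a_{jl}}{\bar m+\sum_{l'}a_{jl'}}=m_{jl}+O(1),$$

and variance at most twice this mean. This proves (b).

Write the Dirichlet draw as $\psi'_{jl}=g_{jl}/g_j$, with independent $g_{jl}\sim\text{gamma}(m_{jl}+a_{jl},1)$ and $g_j=\sum_lg_{jl}$. Then

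$$\mu'_{jl}=g_{jl}+\psi'_{jl}(\gamma'-g_j).\tag{B.4}$$

Bernstein's inequality gives $\|\mu'-m\|\le C\{(\bar m\log n)^{1/2}+\log n\}$ for all classes w.o.p. It gives the analogous bound for $\|m-\mu^+\|$, and the bounds on total weight and on fresh atoms. Summing over occupied atoms by Cauchy–Schwarz proves (c), since fresh atoms and their successors contribute $O(\log^2n)$.

For (a), let $n_{hx}$ count the members of class $h$ in cell $x$. Jensen's inequality gives

$$\sum_h\Psi(m_h)_x\ge\sum_h\bar m_h(n_{hx}/\bar m_h)^p\ge n\delta^p.$$

By the preceding bounds, $\lambda_t$ differs from $\sum_h\Psi(m_h)$ by $o(n)$ w.o.p. ∎

**Lemma 2.** *At a good sweep, with $v=v_t$,*

$$\sum_{h,j,l}\mu_{hjl}V_{jl}(\psi_h)^2\le C(L_t-L_t^+).$$

*Proof.* We use the usual decomposition of an EM step (Csiszár and Tusnády 1984). The array $f_h=\Psi(\mu_h)(1+v)$ has the same one-way margins as $\Psi(\mu_h^+)$, and $\sum_hf_h=n\hat\pi$. Hence

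$$L_t=\sum_hK\{f_h,\Psi(\mu_h)\}=\sum_hK\{f_h,\Psi(\mu_h^+)\}+\sum_hK\{\Psi(\mu_h^+),\Psi(\mu_h)\}.$$

By the log-sum inequality, the first sum on the right is at least $L_t^+$. For each $j$, the $h$th term of the second sum is at least the divergence between the $j$th margins, which is at least $c\sum_l\mu_{hjl}V_{jl}^2$. ∎

For a partition with class count vectors $n_{h\cdot}=(n_{hx})_x$, put $F(z)=\sum_hK\{n_{h\cdot},\Psi(m_h)\}$. The next lemma shows that progress is not lost.

**Lemma 3.**

*(a) For each $t\ge0$, w.o.p. $\max(L_t,k_t)\le F(z_0)+Ck_0\log n$.*

*(b) Under the posterior, w.o.p. both $nK(\hat\pi,\pi)$ and the number of classes are at most $C\log n$.*

*(c) If sweep $t$ is good, then for each $t'>t$, w.o.p. $\max(L_{t'},k_{t'})\le L_t+C\kappa\log n$.*

*Proof.* Let $z$ have $k$ classes, and let $[z]$ be its orbit under permutations of subjects within cells. The orbit has at least $\prod_xn_x!/(k!\prod_{h,x}n_{hx}!)$ elements. Each has prior probability $\alpha^k\prod_h(\bar m_h-1)!\,\Gamma(\alpha)/\Gamma(\alpha+n)$. Multiply by the Dirichlet integrals and apply Stirling's formula. With $\hat\ell=\prod_x\hat\pi_x^{n_x}$, the joint probability under the model satisfies

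$$\Pr([z],\text{data})\ge\hat\ell\,e^{-F(z)-Ck\log n}.\tag{B.5}$$

In the other direction,

$$\Pr\{nK(\hat\pi,\pi)>y,\text{ data}\}\le\hat\ell e^{-y},\qquad \Pr(k>y,\text{ data})\le\hat\ell\,n^Ce^{-y}.\tag{B.6}$$

The first bound holds because the likelihood is $\hat\ell e^{-nK(\hat\pi,\pi)}$. For the second, the data have at least $n^{-C}/\hat\ell$ distinct orderings, all giving the same joint probability, and under the prior $Ee^k=\prod_{i=0}^{n-1}(e\alpha+i)/(\alpha+i)\le n^C$.

The law of $(\pi_t,k_t)$ is the same from every start in $[z_0]$. By stationarity, it is at most the posterior law divided by the posterior probability of $[z_0]$. Dividing (B.6) by (B.5) proves (a), since the last term of $L_t$ in (B.2) is $O(\log n)$ w.o.p. The partition by cells has $F=0$ and $k=N$, so (B.5) bounds the marginal likelihood below by $\hat\ell n^{-C}$. This proves (b).

For (c), note that $m_h$ minimizes $\mu\mapsto K\{n_{h\cdot},\Psi(\mu)\}$. So an occupied atom $\mu_h$ of sweep $t$ contributes to $F(z_{t+1})$ at most

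$$K\{n_{h\cdot},\Psi(\mu_h)\}=K(n_{h\cdot},f_h)+n_{h\cdot}\cdot\log(1+v_t)-\Psi(\mu_h)\cdot v_t.$$

Here $n_{hx}$ is binomial with mean $f_{hx}$, so the first term is $O(\log n)$ w.o.p. by Chernoff's bound. The other terms sum over occupied atoms to $L_t+O(\log^2n)$. New classes contribute at most $\log N$ per member. Thus $F(z_{t+1})\le L_t+C\kappa\log n$ and $k_{t+1}\le2\kappa$ w.o.p. Now apply (a) from $z_{t+1}$. ∎

A *gamma process of scale $S$* is a Poisson process of atoms with intensity $\alpha\gamma^{-1}e^{-\gamma/S}d\gamma\,P_0(d\psi)$. A *Poisson sweep with factor $R$* gives each atom independent Poisson$\{R\Psi(\mu)_x\}$ numbers of subjects in the cells, and then applies Step 1. Part (a) below is a discrete-time counterpart of the gamma laws for branching with immigration (Ethier and Griffiths 1993).

**Lemma 4.**

*(a) A Poisson sweep turns a gamma process of scale $S$ into one of scale $1+RS$. The number of classes formed is Poisson with mean $\alpha\log(1+RS)$.*

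*(b) Let $\sigma_t\ge n^{-1/2}\log n$ be nonrandom, and put $S_0=1$ and $S_{t+1}=1+(1+3\sigma_t)S_t$. There are variables $Y_t\sim\text{gamma}(\alpha,1)$ and $J_t\sim\text{Poisson}(\alpha\log S_t)$ such that the following holds outside an event of probability $O(n^{-9})$. If $t\le n$ and $s_u\le\sigma_u$ for all $u<t$, then $k_t\le k_0+J_t$, and the atoms of sweep $t$ not descended from initial classes have total weight at most $S_tY_t$.*

*Proof.* Put $q=RS/(1+RS)$. Classes of size $i\ge1$ occur with Poisson intensity $\alpha q^i/i$, and these intensities sum to $\alpha\log(1+RS)$. Redrawing $\psi$ from its posterior preserves $P_0$. Including the fresh atoms, the new weights have intensity

$$\alpha\gamma^{-1}e^{-\gamma}+\sum_{i\ge1}\frac{\alpha q^i}{i}\,\frac{\gamma^{i-1}e^{-\gamma}}{(i-1)!}=\alpha\gamma^{-1}e^{-(1-q)\gamma}.$$

This proves (a).

For (b), perform Step 2 in cell $x$ by running independent Poisson processes with rates $\Psi(\mu_h)_x$ and keeping the first $n_x$ arrivals. The last of these occurs at time $(1+v_{t,x})\,\text{gamma}(n_x,1)/n_x$. When $s_t\le\sigma_t$, this time is at most $1+3\sigma_t$ w.o.p. The class sizes are then bounded by independent Poisson$\{(1+3\sigma_t)\gamma_h\}$ variables.

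Poisson and gamma variables can be coupled monotonically in their means and shapes. By induction, the weights of the noninitial atoms are dominated one by one by those of a system undergoing Poisson sweeps with factors $1+3\sigma_t$. Let that system continue independently after any failure, and apply (a). ∎

## APPENDIX C: ESCAPE FROM A PLATEAU

Put $s_*=\log^3n\,(\kappa/n)^{1/2}$. In this appendix, time is measured from a good sweep with $s=s_0\ge s_*$, and probabilities are conditional on $\mathcal F_0$. Note that $s\le C$ and $L_0\ge c\kappa\log^6n$.

For $\eta>0$, let $\rho$ be the first $t$ at which sweep $t$ is not good, or $L_t>2L_0$, or the following fails for some interval $I\subset\{0,\dots,t\}$:

$$\sum_{u\in I}\|v_u-v_0\|\le\eta(1+s|I|).\tag{C.1}$$

**Lemma 5.** *There are constants $\eta,c_1,C_1>0$ such that $\Pr(\rho\le C_1s^{-1}\log n)\ge c_1$.*

*Proof. Step 1: a region of growth.* Put $w=v_0/s$, and define $W,W_{jl}$ from $w$ as in Section 2.2. Since $\lambda_0\cdot v_0=n-\sum_h\gamma_h=o(ns)$, we have $\max_xw_x\ge c_2$ for a constant $c_2>0$. The set $\mathcal A=\{\psi:W(\psi)\ge3c_2/4\}$ contains a neighborhood of fixed radius of a vertex of $\mathcal S$. Hence $P_0(\mathcal A)\ge c$.

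As in Chizat and Bach (2018), we use a noncritical level as a barrier. The function $\sum_{j,l}\psi_{jl}|W_{jl}-W|$ vanishes only if $\psi$ is a critical point of $W$ on the open face containing it. A polynomial has finitely many critical values on each face. So there are $\beta\in[c_2/4,c_2/2]$ and $\epsilon_0\in(0,c_2/4]$ such that

$$\sum_{j,l}\psi_{jl}|W_{jl}-W|\ge\epsilon_0\quad\text{whenever }|W(\psi)-\beta|\le\epsilon_0.\tag{C.2}$$

After halving $\epsilon_0$, this persists for nearby $w$. The possible $w$ lie in a compact set, so $\epsilon_0$ can be chosen independently of $w$.

*Step 2: a class is seeded.* Let $M\ge1$ be a constant and $t_1=\lceil M/s\rceil$. Let $\mathcal E$ be the event that either $\rho\le t_1$ or sweep $t_1$ has an atom with $\gamma\ge M/s$ and $\psi\in\mathcal A$. We show that $\Pr(\mathcal E)\ge c(M)>0$.

Call an atom *young* if it is fresh at some sweep $t\ge1$ or descends from such an atom. Let $\lambda^y$ be the young part of $\lambda_t$, and put $q'_x=\lambda^y_x/n_x$. Under the law $P$ of the sampler, the number of subjects in cell $x$ choosing young atoms is binomial$(n_x,q_x)$, where $q_x=(1+v_{t,x})q'_x$.

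Define a law $Q$ by using $q'_x$ in place of $q_x$ until $\rho$ is reached or the young weight exceeds $n/\log n$. All other conditional distributions are unchanged. The relative entropy contributed by a modified sweep is at most

$$\sum_x\frac{n_x(q_x-q'_x)^2}{q_x(1-q_x)}\le Cs^2\|\lambda^y\|.$$

Each modified sweep increases the expected young weight by $\alpha$. So the relative entropy of $Q$ with respect to $P$ through time $t_1$ is at most $Cs^2t_1^2\le CM^2$.

The binomial$(m,q)$ and Poisson$(mq)$ laws are within $q$ in total variation (Barbour and Hall 1984). Under $Q$, while the modification is in force, the young atoms can therefore be coupled to a system undergoing Poisson sweeps with factor one. The coupling fails with probability $O(t_1^2/n)=o(1)$.

By Lemma 4(a), that system is a gamma process of scale $t$ at sweep $t$. Its weight exceeds $n/\log n$ by time $t_1$ with probability $O(t_1^2\log n/n)=o(1)$. At time $t_1$ it has an atom in $[t_1,\infty)\times\mathcal A$ with probability

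$$1-\exp\Big\{-\alpha P_0(\mathcal A)\int_1^\infty u^{-1}e^{-u}\,du\Big\}\ge c.$$

Thus $Q(\mathcal E)\ge c$. The entropy inequality gives $P(\mathcal E)\ge\exp\{-(CM^2+\log2)/Q(\mathcal E)\}$, as required.

*Step 3: the class grows.* Suppose $\rho>t_1$, and follow the successors $\mu_t=\gamma_t\psi_t$ of a seeded atom. An EM update with residual $v_0$ multiplies $\gamma$ by $1+sW(\psi)$ and gives

$$\psi^+_{jl}-\psi_{jl}=s\,\psi_{jl}(W_{jl}-W)/(1+sW).$$

Apply Jensen's inequality under the table proportional to $\Psi(\psi)(1+v_0)$, whose margins are $\psi^+$. Together with Pinsker's inequality, this gives a quantitative form of the inequality of Baum and Eagon (1967):

$$\log\frac{1+sW(\psi^+)}{1+sW(\psi)}\ge\sum_{j,l}\psi^+_{jl}\log\frac{\psi^+_{jl}}{\psi_{jl}}\ge c\|\psi^+-\psi\|^2.$$

Put $\zeta_t=(\mu_{t+1}-\mu_t^+)/\gamma_t$. For $t<\rho$ and $\|\zeta_t\|$ below a small constant, (C.2) and Taylor expansion now give

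$$\begin{aligned}W(\psi_{t+1})&\ge W(\psi_t)+c\epsilon_0^2s\,1\{|W(\psi_t)-\beta|\le\epsilon_0\}-C\|v_t-v_0\|+e_t,\\ \log\gamma_{t+1}&\ge\log\gamma_t+\log\{1+sW(\psi_t)\}-C\|v_t-v_0\|+e'_t.\end{aligned}\tag{C.3}$$

Each of $e_t,e'_t$ is a linear function of $\zeta_t$ with bounded $\mathcal F_t$-measurable coefficients, minus $C\|\zeta_t\|^2$.

Choose a constant $c_3>0$ with $\log(1+s\beta)\ge2c_3s$. Let $\rho'$ be the first $t\ge t_1$ at which $t=\rho$, or $W(\psi_t)<\beta$, or

$$\log\gamma_t<\log(M/s)-1+c_3s(t-t_1).\tag{C.4}$$

For large $M$ we have $\gamma_t\ge1$ before $\rho'$, and $\sum_{t_1\le t<\rho'}1/\gamma_t\le C/M$. Lemma 1(b) gives $\|E\zeta_t\|+E\|\zeta_t\|^2\le C/\gamma_t$, conditionally on $\mathcal F_t$. By the inequalities of Doob and Markov, the following hold together with probability at least $1/2$:

- $\sum_{t_1\le t<\rho'}\|\zeta_t\|^2\le C/M$;
- the sums of $e_t$ and of $e'_t$ over every interval in $[t_1,\rho')$ are at least $-CM^{-1/2}$.

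On this event, suppose $\rho'<\rho$. If $W(\psi_{\rho'})<\beta$, let $u$ be the last earlier time with $W(\psi_u)\ge\beta+\epsilon_0$. Such a time exists because $\psi_{t_1}\in\mathcal A$. Summing (C.3) and using (C.1),

$$W(\psi_{\rho'})\ge\beta+\epsilon_0+c\epsilon_0^2s(\rho'-u-1)-C\eta\{1+s(\rho'-u)\}-CM^{-1/2}.$$

For small $\eta$ and large $M$, the right side is at least $\beta$, a contradiction. Summing the second line of (C.3) from $t_1$ rules out (C.4) in the same way.

Hence $\gamma_t$ grows exponentially at rate $c_3s$ until time $\rho$. Since $\gamma_t\le2n$ at good sweeps, $\rho\le t_1+Cs^{-1}\log n$. Take $c_1=c(M)/2$. ∎

For $0<\Delta\le L_0$, let $\tau(\Delta)$ be the first $t$ at which sweep $t$ is not good, or $L_t>L_0+\Delta$, or $L_t^+<L_0-\Delta$. The next proof follows the "improve or localize" principle of Jin, Netrapalli, and Jordan (2018). Summing step lengths would accumulate too much sampling noise, so we use a quadratic potential.

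**Lemma 6.** *There is a constant $c_4>0$ such that, for $\Delta=c_4L_0/\log^2n$,*

$$\Pr\{\tau(\Delta)\le Cs^{-1}\log n\}\ge c_1/2.$$

*Proof.* Write $\tau=\tau(\Delta)$ and $B=\lceil1/s\rceil$. Note that $\Delta\ge\kappa$ and that $s_t\le Cs$ before $\tau$. We first show that, for every $u\ge0$,

$$E\sum_{t=u}^{u+2B-1}\|\lambda_t-\lambda_u\|^2\,1(t<\tau)\le CBn\Delta,\tag{C.5}$$

with $C$ independent of $c_4$.

For a class present at sweep $u$, let $\mu^\circ$ be its atom at that sweep. For a class born later, let $\mu^\circ=0$. Put $\tilde\mu_{jl}=\mu^\circ_{jl}+B/d_j$. On arrays with a common row sum, define

$$\langle y,y_1\rangle=\sum_{j,l}\frac{y_{jl}\,y_{1,jl}}{\tilde\mu_{jl}}-(p-1)\frac{\bar y\,\bar y_1}{\tilde\gamma},\qquad |y|^2=\langle y,y\rangle,$$

where $\tilde\mu=\tilde\gamma\tilde\psi$. By Cauchy–Schwarz, $|y|^2$ lies between $1/p$ and $1$ times $\sum y_{jl}^2/\tilde\mu_{jl}$. Also $\|y\|^2\le C\tilde\gamma|y|^2$ and $|\tilde\mu-\mu^\circ|^2\le CB$.

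Fix $u\le t<\tau$ and write $v=v_t$. Let $\mu$ be the current atom of the class, possibly zero, and put $y=\mu-\mu^\circ$. By (A.1), $\langle y,b_v(\tilde\mu)\rangle=v\cdot D\Psi(\tilde\mu)y$. The identity

$$b_v(\mu)_{jl}-b_v(\tilde\mu)_{jl}=(\mu-\tilde\mu)_{jl}V_{jl}(\psi)+\tilde\mu_{jl}\{V_{jl}(\psi)-V_{jl}(\tilde\psi)\}$$

gives $|b_v(\mu)-b_v(\tilde\mu)|\le Cs|\mu-\tilde\mu|$. Applying (B.1) at $\tilde\mu$ to both $\mu$ and $\mu^\circ$, we obtain

$$\langle y,b_v(\mu)\rangle\le v\cdot\{\Psi(\mu)-\Psi(\mu^\circ)\}+Cs(|y|^2+B).$$

An entry with $\mu_{jl}>2\tilde\mu_{jl}$ has $\mu_{jl}\le2y_{jl}$. Treating these entries separately,

$$|b_v(\mu)|^2\le2\sum_{j,l}\mu_{jl}V_{jl}^2+Cs^2|y|^2.$$

Since $\tilde\mu_{jl}\ge c/s$, Lemma 1(b) gives $|E\xi|^2\le Cs$ and $E|\xi|^2\le C+Cs|y|^2$. Expanding the square and using $sB\le C$,

$$E\big(|y+b_v(\mu)+\xi|^2\mid\mathcal F_t\big)\le(1+Cs)|y|^2+2v\cdot\{\Psi(\mu)-\Psi(\mu^\circ)\}+C\sum_{j,l}\mu_{jl}V_{jl}^2+C.$$

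Let $\Phi_t$ be the sum of $|y|^2$ over the at most $2\kappa$ classes present at sweep $u$ or sweep $t$. Newborn classes add at most $C\log^4n$ to the conditional mean of $\Phi_{t+1}$. Fresh atoms contribute at most $\log^2n$ to each of $\lambda_u$ and $\lambda_t$. By Lemma 2,

$$E(\Phi_{t+1}\mid\mathcal F_t)\le(1+Cs)\Phi_t+2v_t\cdot(\lambda_t-\lambda_u)+C\Delta.$$

Strong convexity of $L$ gives

$$v_t\cdot(\lambda_t-\lambda_u)\le L_u-L_t-c\|\lambda_t-\lambda_u\|^2/n\le2\Delta-c\|\lambda_t-\lambda_u\|^2/n.$$

Multiply the resulting inequality by $(1+Cs)^{-(t-u+1)}1(t<\tau)$, take expectations and sum over $t$. Since $\Phi_u=0$, this proves (C.5).

Choose $J\le C\log n$ with $JB\ge C_1s^{-1}\log n$, and put

$$\mathcal E=\{\tau>(J+2)B\},\qquad R_i=\sum_{t=iB}^{iB+2B-1}\|v_t-v_{iB}\|,\qquad R=\sum_{i=0}^JR_i.$$

By (C.5) and Cauchy–Schwarz, $E(R1_{\mathcal E})\le CJB(\Delta/n)^{1/2}\le Cc_4^{1/2}$.

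The triangle inequality gives $B\|v_{(i+1)B}-v_{iB}\|\le R_i+R_{i+1}$. So the sum of $\|v_t-v_0\|$ over any block $[iB,(i+1)B)$ with $i\le J$ is at most $2R$. An interval $I$ meets at most $2+s|I|$ blocks. Hence $\mathcal E\cap\{4R\le\eta\}$ implies $\rho>JB$. By Lemma 5 and Markov's inequality,

$$\Pr(\mathcal E)\le1-c_1+Cc_4^{1/2}/\eta,$$

which is at most $1-c_1/2$ for small $c_4$. ∎

We also record what happens at time $\tau=\tau(\Delta)$ when $c_4L_0/\log^2n\le\Delta\le L_0$. Suppose sweep $\tau$ is good and the conclusions of Lemmas 1(c) and 3(c) hold. Since $(L_0\kappa\log n)^{1/2}=o(\Delta)$, Lemma 3(c) excludes $L_\tau>L_0+\Delta$. Hence $L_\tau^+<L_0-\Delta$, and (B.3) gives

$$L_{\tau+1}\le L_0-\Delta/2.\tag{C.6}$$

## APPENDIX D: PROOF OF THEOREM 1

We may assume that $n$ is large and $k_0\le n/\log^{12}n$, since otherwise the bound is trivial. Take $\kappa=k_0+\log^5n$, and let $\omega$ be the first sweep that is not good. Outside an event of probability $O(n^{-8})$, the w.o.p. conclusions of Lemmas 1 and 3(c) hold for all applicable times up to $n$.

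For $y\ge Cs_*$, let $T_y$ be the first $t$ with $L_t\le ny^2$ or $t=\omega$. For $T_y\le t<T_{y/2}$ we have $ny^2/4<L_t\le2ny^2$, so $s_t\asymp y$ and $s_t\ge s_*$. Divide this period into trials of length $Cy^{-1}\log n$. By Lemma 6, each trial contains its own times $\tau$ and $\tau+1$ with conditional probability at least $c_1/2$.

By (C.6) and Lemma 3(c), such a success either reaches $\omega$ or lowers the running minimum of $L_t$ by $cny^2/\log^2n$. Thus $O(\log^2n)$ successes suffice to reach $T_{y/2}$. A binomial tail bound gives

$$T_{y/2}-T_y\le Cy^{-1}\log^3n,$$

except with probability $e^{-c\log^2n}$.

We have $T_y=0$ when $y$ is a large constant. Sum over dyadic $y$ and apply Lemma 3(c). With $T_*=\lceil(n/\kappa)^{1/2}\rceil$, this gives

$$s_t\le\sigma_t:=\frac{C\log^3n}{t+1}\qquad\text{for all }t\le T_*\text{ with }t<\omega.\tag{D.1}$$

Now apply Lemma 4(b) with these $\sigma_t$. For $t\le T_*$,

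$$\log S_t\le\log(t+1)+3\sum_{u<t}\sigma_u\le C\log^4n.$$

So w.o.p. $J_t\le\log^5n$ for all $t\le T_*$. If $\omega\le T_*$, then (D.1) gives $k_\omega\le\kappa$, contradicting Lemma 1(a). Therefore $\omega>T_*$, and $L_t\le Cn\sigma_t^2$ for all $t\le T_*$.

For any given $t>T_*$, Lemma 3(c) applied at $T_*$ gives $\max(L_t,k_t)\le C\kappa\log^6n$ w.o.p. By (B.2) and Pinsker's inequality, $\|\pi_t-\hat\pi\|\le(2L_t/n)^{1/2}$, and the theorem follows. ∎

The proof also shows that, for each $t$,

$$\Pr\{k_t>C(k_0+\log^5n)\log^6n\}\le Cn^{-5}.\tag{D.2}$$

## APPENDIX E: PROOF OF THEOREM 2

Constants may now depend on $\pi^0$. Consider any sequence with $n\to\infty$, $\hat\pi\to\pi^0$, $k_0\le n^{1/4}$ and $t_n/\log n\to\infty$. It suffices to prove the normal approximation for $\pi_{t_n}$ along every such sequence, since the uniform statement then follows by contradiction. The approximation for the posterior follows by drawing $z_0$ from the posterior and using Lemma 3(b).

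Take $\kappa=n^{1/3}$. If $t_n>\log^2n$, consider only the last $\lfloor\log^2n\rfloor$ sweeps and renumber them. By (D.2), with probability tending to one, all the sweeps considered are good and satisfy the conclusions of Lemmas 1(c) and 3(c).

*Step 1: reaching the truth.* Define the symmetric matrix $H(\psi)$ by

$$v^\top H(\psi)v=V^2+\sum_{j,l}\psi_{jl}(V_{jl}-V)^2.$$

This form is at most $\sum_{j,l}\psi_{jl}V_{jl}^2$, and it vanishes exactly when $b_v(\psi)=0$. Put $H_t=n^{-1}\sum_h\gamma_hH(\psi_h)$.

Along any sequence of good sweeps, the measures $n^{-1}\sum_h\gamma_h\delta_{\psi_h}$ have a weak limit point $G$, which is a probability measure on $\mathcal S$. If $b_v=0$ almost everywhere under $G$, then $(\int\Psi\,dG,v)\in\mathcal C$. Arguing by contradiction, we obtain two facts for large $n$.

- By (i), there is $y_0>0$ such that $L_t\le2y_0n$ implies $H_t\succeq cI$.
- By Lemma 2, for each $\eta'>0$ there is $y_1\in(0,y_0]$ such that $L_t-L_t^+\le2y_1n$ places $\lambda_t/n$ within $\eta'$ of a fixed table for $\pi^0$.

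In the second case, Lemma 2 and (B.3) also give $\|\lambda_{t+1}-\lambda_t\|/n\le Cy_1^{1/2}+o(1)$. By (ii), when $\eta'$ and $y_1$ are small, consecutive sweeps of this kind lie near the same fixed table.

Start a trial at a sweep with $L_0>y_0n$, so that $s$ is bounded below, and take $\Delta=y_1n$. If $\eta'$ is small enough, then $\|v_t-v_0\|\le C\eta'\le\eta s$ before $\tau(\Delta)$. Hence $\tau(\Delta)\le\rho$. By Lemma 5, $\tau(\Delta)\le C\log n$ with conditional probability at least $c_1-o(1)$.

By (C.6) and Lemma 3(c), a bounded number of these successes brings $L_t$ to $y_0n$ or below. This takes $O_P(\log n)$ sweeps.

Thereafter $L_t\le2y_0n$, so Lemma 2 gives

$$L_t-L_t^+\ge cn\,v_t^\top H_tv_t\ge cL_t.$$

By (B.3), a further $O(\log n)$ sweeps give $L_t\le C\kappa\log n$. Call a good sweep *settled* if this bound holds and $H_t\succeq cI$. With probability tending to one, all sweeps in $[t_n/2,t_n]$ are settled.

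*Step 2: an autoregression.* This step is a version, for unidentified classes, of the local correspondence between EM and Gibbs sampling (Sahu and Roberts 1999). Put

$$X_t=n^{-1/2}(\lambda_t-n\hat\pi),\qquad\Lambda_t=\mathrm{diag}(\lambda_t/n),\qquad\Lambda=\mathrm{diag}(\pi^0).$$

Then $n^{1/2}v_t=-\Lambda_t^{-1}X_t$. Condition on a settled sweep $t$. Let $e(x)\in\mathcal S$ be the vertex for cell $x$, and let $h(i)$ be the atom chosen by subject $i$. The new counts are $m_h=\sum_{i:h(i)=h}e(x_i)$.

For an occupied atom, (B.1) gives $E\|\Psi(m_h)-D\Psi(\psi_h)m_h\|\le C(1+\gamma_hs_t^2)$. For a fresh atom, the same difference is $O(\bar m_h)$. Hence, up to an error whose norm has mean $O(\kappa\log n)=o(n^{1/2})$,

$$\sum_h\Psi(m_h)=\sum_{i=1}^nD\Psi(\psi_{h(i)})\,e(x_i).\tag{E.1}$$

The summands on the right are independent and bounded.

For $u\in\mathbb R^{\mathcal X}$, define $U,U_{jl}$ as in Section 2.2. By (A.1),

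$$u\cdot D\Psi(\psi)e(x)=U+\sum_j(U_{jx_j}-U).$$

As a function of $x$, this is the orthogonal projection of $u$ onto the additive functions in $L_2\{\Psi(\psi)\}$. Its squared norm is $u^\top H(\psi)u$, so $H_t\preceq\Lambda_t$. Atom $h$ receives on average $\gamma_h\Psi(\psi_h)_x(1+v_{t,x})$ subjects from cell $x$. The right side of (E.1) therefore has mean $\lambda_t+nH_tv_t$ and covariance $n\{H_t-H_t\Lambda^{-1}H_t+o(1)\}$.

Next condition on the new counts. By (B.1), (A.1) and (B.4), for each class,

$$u\cdot\{\Psi(\mu')-\Psi(m)\}=(\gamma'-\bar m)U+\sum_{j,l}(g_{jl}-m_{jl})(U_{jl}-U)+r,$$

with $U,U_{jl}$ evaluated at $m/\bar m$. Here $E|r|\le C\|u\|$, because $\gamma'-g_j$ and $\psi'-m/\bar m$ have root mean squares $O(\bar m^{1/2})$ and $O(\bar m^{-1/2})$.

Summed over classes, and up to an error of mean size $O(k_{t+1})$, this is a combination of $(p+1)n$ independent centered exponential variables with bounded coefficients. Its variance is $\sum_h\bar m_h\,u^\top H(m_h/\bar m_h)u$. Since $\sum_h\|m_h-\mu_h\|=o_P(n)$, the variance equals $n\{u^\top H_tu+o_P(1)\}$. In the same way, $H_{t+1}=H_t+o_P(1)$.

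Two applications of the Lindeberg theorem now give

$$X_{t+1}=(I-H_t\Lambda_t^{-1})X_t+Z_t,\tag{E.2}$$

where $E(\|Z_t\|\mid\mathcal F_t)\le C$ and $Z_t$ is conditionally asymptotically $N(0,\,2H_t-H_t\Lambda^{-1}H_t)$, uniformly over settled sweeps.

Because $cI\preceq H_t\preceq\Lambda_t$, the matrix in (E.2) contracts the norm $(X^\top\Lambda^{-1}X)^{1/2}$ by a factor $1-c$. Iterate from $t_n/2$, stopping if a sweep is not settled. For each fixed $J$, this shows that $X_{t_n-J}$ is asymptotically tight, with bounds independent of $J$.

Put $H=H_{t_n-J}$ and $A=I-H\Lambda^{-1}$. Then

$$2H-H\Lambda^{-1}H=\Lambda-A\Lambda A^\top.$$

So, given $\mathcal F_{t_n-J}$, the vector $X_{t_n}$ is asymptotically normal with mean $A^JX_{t_n-J}$ and covariance $\Lambda-A^J\Lambda(A^\top)^J$. Letting $J\to\infty$ gives $X_{t_n}\Rightarrow N(0,\Lambda)$. The limit does not involve $H$, which is why the classes need not mix.

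*Step 3: total variation.* Condition on $z_{t_n}$. For $\|u\|\le1$, multiply each occupied $\gamma_h$ by $\exp(n^{-1/2}U)$ and each $g_{hjl}$ by $\exp(n^{-1/2}U_{jl})$, evaluating $U,U_{jl}$ at $m_h/\bar m_h$. Let $X(u)$ be the resulting value of $X_{t_n}$. The gamma variables have total shape $O(n)$. The rescaling therefore changes their law by $O(\|u\|^2)$ in relative entropy, and so by $O(\|u\|)$ in total variation.

With probability tending to one, the map $u\mapsto X(u)$ has second derivatives $O(n^{-1/2})$ and, by (A.1), derivative $H_{t_n}+o(1)$. It is then a diffeomorphism on the unit ball whose inverse has bounded derivative.

Draw $u$ independently from a smooth density supported on $\|u\|\le\epsilon$. It follows that the law of $X_{t_n}$ is within $C\epsilon+o(1)$, in total variation, of a measure whose density is bounded and Lipschitz, with constants not depending on $n$. These measures are tight, so by the Arzelà–Ascoli theorem they are relatively compact in total variation. By Step 2 and lower semicontinuity, every limit point is within $C\epsilon$ of $N(0,\Lambda)$. Letting $\epsilon\to0$ shows that $X_{t_n}\to N(0,\Lambda)$ in total variation.

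Finally, with $X=X_{t_n}$ and $S=\sum_xX_x$,

$$n^{1/2}(\pi_{t_n}-\hat\pi)=\frac{X-S\hat\pi}{1+n^{-1/2}S}.$$

Together with $S$, this map converges locally in $C^1$ to the invertible linear map $X\mapsto(X-S\pi^0,S)$. Convergence in total variation is therefore preserved. The limiting covariance is $\Lambda-\pi^0\pi^{0\top}$. ∎

## APPENDIX F: PROOFS OF THEOREM 3 AND PROPOSITION 2

*Proof of Theorem 3.* The product of the margins of $\hat\pi$ is within $(p+1)\vartheta$ of $\hat\pi$ and has entries at least $\delta^p$. So $F(z_0)\le Cn\vartheta^2$. By Lemma 3(a), with probability $1-O(n^{-9})$ we have $L_u\le Cn\vartheta^2$, and hence $s_u\le\sigma:=C\vartheta$, for all $u\le n$.

Apply Lemma 4(b). If $c$ is small and $t\le c\vartheta^{-1}\log(n\vartheta^2)$, then

$$S_t\le\frac{(1+3\sigma)^{t+1}}{3\sigma}\le C\vartheta^{-1}(n\vartheta^2)^{1/2}=Cn^{1/2}.$$

By Markov's inequality, the noninitial atoms have total weight at most $n\vartheta/8$, except with probability $C/(n^{1/2}\vartheta)\le C/\log n$. The total weight is at least $n/2$ w.o.p. On these events, $\pi_t$ is within $\vartheta/2$ of a product table, and so at least $\vartheta/2$ from $\hat\pi$.

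By Lemma 3(b), the posterior concentrates within $C(\log n/n)^{1/2}=o(\vartheta)$ of $\hat\pi$. This gives the total variation bound. ∎

*Proof of Proposition 2.* Take the partition by cells, and the partition obtained by dividing each of its classes as evenly as possible in two. Both have $F=0$. By Lemma 3(a), with probability tending to one, $k_u\le C\log n$ and $s_u\le C(\log n/n)^{1/2}$ for all $u\le n$.

By Lemma 1 with $\kappa=\log^5n$, the weight $\gamma_h$ of each initial class starts within $C(n\log n)^{1/2}$ of its size and changes by at most $C(n\log n)^{1/2}$ per sweep. The total change over $n^{1/2}/\log n$ sweeps is $o(n)$. Every initial class therefore keeps its share of the weight up to $o_P(1)$, and all other atoms together have share $o_P(1)$. ∎
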